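# Extrapolating from Partially Compatible Trajectories: Minimax Sample Sizes for Dynamic Treatment Regimes with Many Weak Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Compatibility weighting estimates the value of a dynamic treatment regime by giving some weight to patients who deviated from it. Its premise is that one deviation changes little. We ask how much this premise is worth when there are many decisions. Suppose that each of $T$ decisions follows the regime with known probability at least $p$, and that a deviation changes the probability of any next state by a factor of at most $\Gamma$. The dynamics may be unknown, non-Markov and partly hidden. We find weights that are minimax up to a factor of 8 at every sample size and horizon. As $\Gamma\to1$ and $K\sim T(1-p)^2(\log\Gamma)^2/2\to\infty$, the minimax sample size satisfies $\log n^*\sim K\log(T/K)$, and a closed-form estimator attains it. For bounded $K$ the sample size is polynomial in $T$, and we find the exact limiting risk. Every finite $\Gamma$ permits an exponential saving over inverse probability weighting. Negative weights are essential: once $K\to\infty$, nonnegative weighting cannot improve on its exponent $T\log(1/p)$.

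## 1 Introduction

A dynamic treatment regime (DTR) prescribes a treatment at each of several decision points from the patient's history. Its value, the mean outcome if everyone followed it, is commonly estimated by inverse probability weighting (IPW). If each decision agrees with the regime with probability $p$, only a fraction $p^T$ of patients contribute. This is a serious obstacle when decisions are frequent, as in daily dose adjustment or mobile health.

Without further structure the exponential cost is unavoidable (Jiang and Li, 2016). It can be removed under Markov structure with good state coverage (Xie et al., 2019; Kallus and Uehara, 2020), or under rapid mixing (Hu and Wager, 2023). With hidden states it can persist even under strong coverage conditions (Jajoo, 2026).

Si, Stephens and Moodie (2025) take another route. Their generalized compatibility weighting (GCW) and bootstrap compatibility windowing (BCW) estimators retain patients who deviated from the regime. Ye et al. (2024) similarly weight patients by their number of compatible stages. The theory for GCW lets the amount of borrowing vanish, so it never uses the idea that a single deviation matters little. If that idea is true, what is the best use of deviating trajectories, and how many patients are then needed?

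The closest existing tool expands the importance weight in interactions between stages and discards the terms of high order. We call this *plain truncation*. It is unbiased when high-order interactions are absent (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023). Related expansions are used for nearby policies (Tang et al., 2020) and for weak treatments in mixing Markov chains (Farias et al., 2022). We know of no minimax theory for weak decisions that allows interactions of every order and permanent memory.

We give such a theory. The mean of GCW, as a function of the amount of borrowing, turns out to be a Bernstein polynomial with bounded coefficients, and every such polynomial occurs. Estimating the value is therefore an extrapolation problem. We solve it by replacing each stagewise weight with a quadratic polynomial before truncating. For weak effects this attains the minimax exponent. In a trial with equal randomization, the exponent of plain truncation is at least $2e$ times larger.

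Three ingredients are borrowed. The reduction to a binary channel comes from differential privacy (Kairouz et al., 2015). The duality between linear estimators and two-point bounds follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Tapered series and complex analysis have been used to extrapolate in species estimation (Orlitsky et al., 2016) and population recovery (Polyanskiy et al., 2017).

Section 2 describes the model. Section 3 presents the estimators and their optimality. Section 4 evaluates the bounds numerically, and Section 5 discusses limitations. Proofs are in the supplementary materials.

## 2 Background

### 2.1 Dynamic Treatment Regimes: Notation and Model

A patient passes through states $U_1,\dots,U_{T+1}$, which need not be observed. At stage $t$ we observe covariates $X_t$ and a discrete treatment $A_t$. The final outcome is $Y\in[-1,1]$. Overbars denote histories. The regime recommends $d_t=d_t(\bar X_t)$, for example by a threshold rule, and has value $V(d)$. Write
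$$p_t=\Pr(A_t=d_t\mid\bar X_t),$$
and let $f_{t,a}$ be the law of $U_{t+1}$ given $\bar U_t$ and $A_t=a$.

We assume (A1) that the propensities are known, with $p_t\ge p$ for some $p\in(0,1/2]$, and (A2) that treatment acts through the states. Supplement A gives the full statements. The premise behind borrowing is formalized as follows.

**(A3) Bounded single-decision effects.** For a given $\Gamma\in(1,\infty)$, and for every stage, history and treatment $a$,
$$\Gamma^{-1}f_{t,d_t}\le f_{t,a}\le\Gamma f_{t,d_t}.$$

Effects may accumulate, interact and last indefinitely. Let $\mathcal P$ be the class of systems satisfying (A1)–(A3). For $n$ independent patients, define
$$R_n=\inf_{\widehat V}\sup_{\mathcal P}\mathbb E\{\widehat V-V(d)\}^2,\qquad n^*=\min\{n:R_n\le\varepsilon\}.$$
The estimator may use the regime, the propensities, $p$ and $\Gamma$. Throughout, $p$ and $\varepsilon\in(0,1/4)$ are fixed, and $\chi=(1-p)/p\ge1$.

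### 2.2 Compatibility Weighting: The Borrowing Curve

Put $\xi_t=\mathbb I(A_t=d_t)/p_t-1$. For $0<r<1$, the factor $1+r\xi_t$ is the GCW weight whose compatibility parameter is
$$\gamma_t=\frac{(1-r)p_t}{r+(1-r)p_t}.$$
Its *borrowing curve* is
$$G(r)=\mathbb E\Big[Y\prod_{t=1}^T(1+r\xi_t)\Big]=\sum_{j=0}^Tc_jr^j,\qquad c_j=\mathbb E[Ye_j(\xi)],$$
where $e_j$ is the $j$th elementary symmetric polynomial. Thus $G(0)$ is the observed mean and $G(1)=V(d)$.

We consider estimators of the form
$$\widehat V_b=\frac1n\sum_{i=1}^nY_i\sum_{j=0}^Tb_je_j(\xi_i).$$
IPW has $b_j=1$, GCW has $b_j=r^j$, and plain truncation has $b_j=\mathbb I(j\le k)$. When $p_t$ is constant, the weight depends only on the number of compatible stages.

## 3 Methodology

### 3.1 Optimal Compatibility Weights

Define
$$\rho=\frac{\Gamma-1}{\Gamma+1},\qquad q_1=\frac{1+\rho}2,\qquad q_0=q_1-(1-p)\rho,\qquad q(r)=q_0+r(q_1-q_0).$$

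**Lemma 1 (Bias Characterization).** Under (A1)–(A3) there is a function $g:\{0,\dots,T\}\to[-1,1]$ such that, for all complex $r$,
$$G(r)=\sum_{N=0}^Tg(N)\binom TNq(r)^N\{1-q(r)\}^{T-N}.\tag{1}$$
Conversely, every such $g$ arises from a system in $\mathcal P$ with $p_t\equiv p$.

Call these curves *admissible*. We use the dual pair of norms
$$\|b\|^2=\sum_jb_j^2\binom Tj\chi^j,\qquad\|G\|_*^2=\sum_j\frac{c_j^2}{\binom Tj\chi^j}.$$

**Lemma 2 (Two-Point Bound).** Every admissible curve satisfies
$$R_n\ge G(1)^2(1-2n\|G\|_*^2).$$
This remains true if $\mathcal P$ is restricted to systems with fully observed states.

Let $Z_1,\dots,Z_T$ be independent Bernoulli$(q_0)$ variables, and set
$$\zeta_t=\frac{(q_1-q_0)(Z_t-q_0)}{q_0(1-q_0)},\qquad B(b)=\mathbb E\Big|\sum_j(1-b_j)e_j(\zeta)\Big|.$$

**Theorem 1 (Finite-Sample Optimality).** The estimator $\widehat V_b$ has worst-case bias $B(b)$ and variance at most $\|b\|^2/n$. Let
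$$\Delta_n=\min_b\{B(b)+\|b\|/\sqrt n\}.$$
Then, for all $n,T,\Gamma$ and $p$,
$$\Delta_n^2/8\le R_n\le\Delta_n^2,$$
and the minimizing $b$ attains the upper bound.

The weights thus solve a convex program in $T+1$ variables. No outcome model or transition model is needed.

### 3.2 The Extrapolated Compatibility Weighting Estimator

#### 3.2.1 Construction and Risk

For a closed form, put
$$s=\Big\{\sqrt{q_1(1-q_0)}-\sqrt{q_0(1-q_1)}\Big\}^2,\qquad K=2Ts,\qquad\sigma=s(1-1/\chi).$$
As $\Gamma\to1$, we have $K\sim T(1-p)^2(\log\Gamma)^2/2$. Define
$$\pi_0(x)=1-s+sx^2,\qquad\pi_1(x)=(1-\sigma)x+\sigma x^2,\qquad M(x)=|\pi_0(x)|^2+\chi|\pi_1(x)|^2.$$

The *extrapolated compatibility weighting* (ECW) estimator of order $k$ is $n^{-1}\sum_iW_iY_i$. Here $W$ is the sum of the coefficients of $1,x,\dots,x^k$ in
$$\prod_{t=1}^T\{\pi_0(x)+\pi_1(x)\xi_t\}.$$
Keeping all coefficients gives IPW, and setting $s=0$ gives plain truncation.

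ECW has the form $\widehat V_b$ with $0\le b_j\le1$ and $b_j=0$ for $j>k$. For $p=1/2$,
$$b_j=\Pr\{j+2\,\mathrm{Bin}(T-j,s)\le k\}.$$
The patient weights $W_i$ can nevertheless be negative.

**Theorem 2 (Bias and Variance of ECW).** Let $\ell=k+1>K$. Under (A1)–(A3),
$$\mathrm{Bias}^2\le\frac{\ell}{\ell-K}\,e^{\ell-K}\Big(\frac K\ell\Big)^\ell,$$
$$n\,\mathrm{Var}\le\ell\inf_{0<y\le1}y^{-k}M(\sqrt y)^T\le\ell\Big(\frac{T\chi}K\Big)^ke^{5K^2/(4T)}.$$

#### 3.2.2 Computational Algorithm

> **Algorithm 1: ECW**
>
> 1. For each patient, set $\omega_0=1$ and all other $\omega_l=0$.
> 2. For $t=1,\dots,T$, update simultaneously, for $0\le l\le k$,
> $$\omega_l\leftarrow(1-s)\omega_l+(1-\sigma)\xi_t\,\omega_{l-1}+(s+\sigma\xi_t)\,\omega_{l-2}.$$
> 3. Set $W=\sum_{l\le k}\omega_l$, and return the sample mean of $WY$.

The same estimator selects among a finite class $\mathcal D$ of regimes that each satisfy the assumptions. Take $\lceil8\log(|\mathcal D|/\delta)\rceil$ independent blocks of patients, each large enough for mean squared error $\varepsilon$. Choose the regime with the largest median estimate.

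By Chebyshev's and Hoeffding's inequalities, all medians are within $2\sqrt\varepsilon$ of the truth with probability at least $1-\delta$. On that event the regret is at most $4\sqrt\varepsilon$. Searching a grid with a fixed number of thresholds per stage therefore costs only a factor $O(T)$ in sample size.

### 3.3 Minimax Sample Size

**Theorem 3 (Sharp Sample Size for Weak Decisions).** There are $c,C>0$, depending only on $p$ and $\varepsilon$, such that whenever $\Gamma\le1+c$ and $K\ge C$,
$$\Big|\log n^*-K\log\frac{T\chi}K\Big|\le C\Big\{\sqrt{K\log K}\,\log\frac TK+\frac{K^2}T\Big\}.$$
ECW with $k=\lceil K+2\sqrt{K\log K}\rceil$ attains the upper bound.

In particular, $\log n^*\sim K\log(T/K)$ as $\Gamma\to1$ and $K\to\infty$. Although every decision may matter, the cost is, to first order, that of interactions of order $K$. This order is quadratic in the size of a single effect.

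**Theorem 4 (Exponential Gain for Every $\Gamma$).** Fix $\Gamma\in(1,\infty)$ and let $T\to\infty$. Then
$$\limsup\frac{\log n^*}T\le E_+:=\inf_{0<y\le1}\log\frac{M(\sqrt y)}{y^{2s}}<\log\frac1p.$$
If $p=1/2$, then also
$$\liminf\frac{\log n^*}T\ge E_-:=\inf_{0<y\le1}\log\frac{(1-s-sy)^2+y}{y^{2s}}.$$

When a fixed treatment period is divided into ever more decisions with $\log\Gamma\asymp T^{-1/2}$, the quantity $K$ stays bounded. The risk then falls in steps at the integer powers of $T$. Let $\varphi$ be the standard normal density.

**Theorem 5 (Exact Risk under Frequent Decisions).** Suppose that $T\to\infty$ and $K\to\mu^2/2$ for some $\mu>0$. Fix an integer $k\ge0$, and suppose that $n/T^k\to\infty$ and $n/T^{k+1}\to0$. Then
$$R_n\to\Big\{\min_{\deg h\le k}\int|\varphi(x-\mu)-h(x)\varphi(x)|\,dx\Big\}^2,$$
where the minimum is over polynomials.

The limit tends to zero as $k\to\infty$. Any fixed accuracy is therefore attainable with polynomially many patients.

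### 3.4 Comparison with Existing Weights

**Theorem 6 (Suboptimality of Existing Weights).** Let $K\to\infty$.

(a) Consider any estimator $\sum_i\omega_iY_i$ whose weights are nonnegative functions of the sample's covariates and treatments. If $\log n\le(1-\delta)T\log(1/p)$ for some $\delta>0$, its worst-case mean squared error is at least $1-o(1)$.

(b) Let $p=1/2$ and $\Gamma\to1$. If plain truncation, at any sequence of orders, has worst-case mean squared error tending to zero, then
$$\log n\ge\{2e-o(1)\}K\log(T/K).$$

Part (a) covers IPW, GCW with any tuning that does not use the outcomes, and BCW with any fixed window. It applies whether or not the weights are normalized.

The order of the sample size does not depend on having bounded likelihood ratios. Let $\bar f_t$ be the law of the next state under the observed treatment mechanism.

**Corollary 1 (Unbounded Likelihood Ratios).** Replace (A3) by the condition that the chi-square divergence of $f_{t,d_t}$ from $\bar f_t$ is always at most $\kappa$. If $\kappa\to0$ and $T\kappa\to\infty$, then
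$$\tfrac12-o(1)\le\frac{\log n^*}{T\kappa\log(1/\kappa)}\le e+o(1).$$

This covers small shifts of a Gaussian biomarker. It also covers models in which each decision has a small chance of being critical.

## 4 Numerical Illustration

Table 1 evaluates Theorem 4 for a trial with equal randomization. The entries come from the formulas; no simulations were run.

*Table 1: Growth factor per stage of the required sample size, for $p=1/2$.*

| $\Gamma$ | Lower bound $e^{E_-}$ | ECW bound $e^{E_+}$ | IPW and GCW |
|---|---|---|---|
| 1.25 | 1.032 | 1.032 | 2 |
| 1.5 | 1.082 | 1.083 | 2 |
| 2 | 1.175 | 1.182 | 2 |
| 3 | 1.292 | 1.336 | 2 |

For $T=100$ and $\Gamma=1.25$ we have $K\approx0.62$. Theorems 1 and 2 bound the mean squared error of ECW with $k=4$ by $0.003+4.1\times10^6/n$. This still calls for a very large sample. For comparison, only one patient in $2^{100}\approx10^{30}$ is fully compatible.

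## 5 Discussion

When single decisions have bounded effects, deviating trajectories carry enough information to reduce the sample size exponentially. Averaging them with nonnegative weights does not recover it. The bias created by borrowing has to be extrapolated away.

The results have several limitations. The propensities must be known, and neither they nor the regime may depend on past treatments except through the covariates. The analyst must supply $\Gamma$, which is best treated as a sensitivity parameter. For fixed $\Gamma$, Theorem 1 determines the risk up to a constant, but we have only bracketed its exponent in closed form. The sharp constant in Corollary 1 also remains open.

---

# Supplementary Materials

## A Causal Assumptions

**(A1)** Given $(\bar U_t,\bar A_{t-1})$, the treatment $A_t$ has a known law that depends only on $\bar X_t$. Moreover, $p_t\ge p$.

**(A2)** Given $(\bar U_t,\bar A_{t-1})$ and $A_t=a$, the next state has law $f_{t,a}$. This law may depend arbitrarily on $\bar U_t$, but not otherwise on $\bar A_{t-1}$. The history $\bar X_t$ is a function of $\bar U_t$, and $Y\in[-1,1]$ is a function of $\bar U_{T+1}$. Intervening on the treatments leaves the law of $U_1$ and the kernels $f_{t,a}$ unchanged.

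## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

Fix a stage and a state history, and write $f=f_{t,d_t}$. Summing over $A_t$ with weight $1+r\xi_t$ gives the complex kernel $(1-r)\bar f_t+rf$.

Since $p_t\ge p$, we can write $\bar f_t=pf+(1-p)f'$, where $f'$ is a mixture of the $f_{t,a}$. By (A3),
$$h_1=\frac{\Gamma f-f'}{\Gamma-1},\qquad h_0=\frac{\Gamma f'-f}{\Gamma-1}$$
are probability kernels. They satisfy
$$f=q_1h_1+(1-q_1)h_0,\qquad f'=(1-q_1)h_1+q_1h_0.$$
The complex kernel therefore equals $q(r)h_1+\{1-q(r)\}h_0$.

For $z\in\{0,1\}^T$, let $\tilde g(z)\in[-1,1]$ be the mean outcome when $h_{z_t}$ is used at stage $t$. Expanding the product of kernels gives (1), with $g(N)$ the average of $\tilde g$ over $\sum z_t=N$.

For the converse, define the *test system* for $g$ as follows. The covariates are independent noise, and $p_t\equiv p$. The state after stage $t$ contains a fresh hidden bit. This bit equals one with probability $q_1$ if $A_t=d_t$, and with probability $1-q_1$ otherwise. The last state also contains $Y\in\{-1,1\}$, drawn with mean $g(N)$, where $N$ is the sum of the bits. Since $q_1/(1-q_1)=\Gamma$, assumption (A3) holds, and the curve is (1). ∎

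### B.2 Proof of Lemma 2

In the test system, let $m$ be the conditional mean of $Y$ given the covariates and treatments. It is a symmetric function of the independent two-point variables $\xi_t$. The $e_j(\xi)$ form an orthogonal basis for such functions, with squared norms $\binom Tj\chi^j$. Hence $\mathbb Em^2=\|G\|_*^2$.

The systems for $g$ and $-g$ have values $\pm G(1)$. Their Hellinger affinity for one patient is $\mathbb E\sqrt{1-m^2}\ge1-\|G\|_*^2$. Let $L_\pm$ be their densities for $n$ patients. Under equal prior probabilities, the Bayes risk is
$$G(1)^2\int\frac{2L_+L_-}{L_++L_-}\ \ge\ G(1)^2\Big(\int\sqrt{L_+L_-}\Big)^2\ \ge\ G(1)^2(1-2n\|G\|_*^2),$$
where the first step is Cauchy–Schwarz.

To make the states observed, give each patient a baseline label, uniform on a set of size $J$. Reveal each bit after adding, modulo 2, a key indexed by the label and the stage. For each table of keys this is a fully observed system in $\mathcal P$ with the same value.

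Put the uniform prior on the keys. When the $n$ labels are distinct, the revealed bits are independent noise. That event has probability tending to one as $J\to\infty$, so the same bound follows. ∎

### B.3 Proof of Theorem 1

The factor $1+r\zeta_t$ is the ratio of the Bernoulli$\{q(r)\}$ and Bernoulli$(q_0)$ mass functions. Hence (1) gives
$$c_j=\mathbb E\Big[g\Big(\sum_tZ_t\Big)e_j(\zeta)\Big].\tag{2}$$
The bias of $\widehat V_b$ is $-\sum_j(1-b_j)c_j$. Its largest absolute value over $|g|\le1$ is $B(b)$.

For the variance, let $S_t$ be independent uniform variables, and set
$$J_t=\mathbb I(A_t=d_t,\ S_t\le p/p_t).$$
Given the past, $J_t$ is Bernoulli$(p)$, so the $J_t$ are i.i.d. Given the data they are independent, with $\mathbb E[J_t/p-1\mid\text{data}]=\xi_t$. Therefore $\sum_jb_je_j(\xi)$ is the conditional mean of $\sum_jb_je_j(J/p-1)$, whose second moment is $\|b\|^2$. Jensen's inequality gives the variance bound, and hence $R_n\le\Delta_n^2$.

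For the lower bound, write
$$\Delta_n=\min_b\ \max_{|g|\le1,\ \|h\|_*\le n^{-1/2}}\ \sum_j\{(1-b_j)c_j+b_jh_j\}.$$
The maximization is over a compact convex set, so the minimax theorem lets us exchange the two operations. The infimum over $b$ is then finite only if $h=c$. Thus
$$\Delta_n=\max\{G(1):G\text{ admissible},\ \|G\|_*\le n^{-1/2}\}.$$
Applying Lemma 2 to half the maximizer gives $R_n\ge\Delta_n^2/8$. ∎

### B.4 Proof of Theorem 2

**A change of variables.** Write $q_i=\sin^2\phi_i$ with $0<\phi_i<\pi/2$, and let $\phi=\phi_1-\phi_0$. Then
$$s=\sin^2\phi\le\sin\phi\,\sin(\phi_0+\phi_1)=q_1-q_0<1-p.\tag{3}$$
Introduce the real orthogonal transformation
$$\alpha=u\sin\phi_0+v\cos\phi_0,\qquad\beta=u\cos\phi_0-v\sin\phi_0.\tag{4}$$
At $(u,v)=(\cos\phi,\,x\sin\phi)$, with $x$ complex, we have
$$\alpha^2+\beta^2=\pi_0(x),\qquad|\alpha|^2+|\beta|^2=1-s+s|x|^2,$$
$$\alpha^2=q_0\pi_0(x)+(q_1-q_0)\pi_1(x).\tag{5}$$
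To check (5), note that $\alpha^2-q_0\pi_0$ is a quadratic with no constant term. Its leading coefficient is $s(1-2q_0)=(q_1-q_0)\sigma$, and its value at $x=1$ is $q_1-q_0$.

**Bias.** Let
$$\Phi(x)=\mathbb E\Big[Y\prod_t(\pi_0+\pi_1\xi_t)\Big]=\sum_j\Phi_jx^j,$$
so that $\Phi(1)=V(d)$. By (1) and (5),
$$\Phi(x)=\pi_0^T\,G(\pi_1/\pi_0)=\sum_Ng(N)\binom TN\alpha^{2N}\beta^{2(T-N)}.$$
Consequently $|\Phi(x)|\le(1-s+s|x|^2)^T$.

For $y>1$, Cauchy–Schwarz and Parseval's identity on $|x|^2=y$ give
$$\Big(\sum_{j\ge\ell}\Phi_j\Big)^2\le\frac{y^{-\ell}}{1-1/y}\,(1-s+sy)^{2T}\le\frac{y^{-\ell}e^{K(y-1)}}{1-1/y}.\tag{6}$$
Taking $y=\ell/K$ proves the bias bound.

**Variance.** Given the past, $\xi_t$ has mean zero and variance at most $\chi$. Therefore
$$\mathbb E\prod_t|\pi_0+\pi_1\xi_t|^2\le M(x)^T\le M(|x|)^T,$$
where the last step uses the nonnegative coefficients of $\pi_0$ and $\pi_1$. For $y\le1$, Cauchy–Schwarz and Parseval's identity yield
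$$\mathbb EW^2\le\ell y^{-k}M(\sqrt y)^T.$$
Finally, $M(\sqrt y)\le(1-s)^2+(\chi+2s)y$. The choice $y=2s/\chi=K/(T\chi)$ is at most one by (3), and it gives $M(\sqrt y)\le1+5s^2$. ∎

### B.5 A Least Favourable Curve

**Lemma 3.** Let $K$ exceed a sufficiently large absolute constant, and put $\ell=\lfloor K-3\sqrt{K\log K}\rfloor$. There is an admissible curve with $G(1)\ge1/2-2/K$ and
$$\|G\|_*^2\le(T+1)^2\max(S_1,S_2),$$
where
$$S_1=\sup_{|x|\le1}\frac{|x|^{2\ell}}{M(x)^T},\qquad S_2=\sup_{|x|\ge1}\frac{(1-s+s|x|)^{4T}}{M(x)^T}.$$

*Proof.* Let $F(\alpha,\beta)$ be a homogeneous polynomial of degree $2T$. Its even part can be written uniquely as
$$\tfrac12\{F(\alpha,\beta)+F(\alpha,-\beta)\}=\sum_Ng_F(N)\binom TN\alpha^{2N}\beta^{2(T-N)}.$$

**Step 1: powers of linear forms.** Let $F=(\lambda_1\alpha+\lambda_0\beta)^{2T}$ with $|\lambda_1|^2+|\lambda_0|^2=1$. With $\theta=N/T$,
$$|g_F(N)|\le\frac{\binom{2T}{2N}\theta^N(1-\theta)^{T-N}}{\binom TN}=\frac{\Pr\{\mathrm{Bin}(2T,\theta)=2N\}}{\Pr\{\mathrm{Bin}(T,\theta)=N\}}\le1.$$
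The last inequality holds because $N$ is a mode of $\mathrm{Bin}(T,\theta)$, and convolution cannot increase the largest mass.

**Step 2: removing low orders.** In the coordinates (4), take
$$F_0=(u\cos\phi+v\sin\phi)^{2T}=(\alpha\sin\phi_1+\beta\cos\phi_1)^{2T}.$$
Let $F_1$ collect the terms of $F_0$ of degree less than $\ell$ in $v$. Set $F=F_0-F_1$.

The polynomial $F_1$ is the average, over the circle $|z|^2=y=\ell/K$, of
$$(u\cos\phi+zv\sin\phi)^{2T}\sum_{j<\ell}z^{-j}.$$
The linear form here has squared norm $1-s+sy$. Step 1 therefore gives
$$\|g_{F_1}\|_\infty\le\ell y^{-\ell/2}(1-s+sy)^T\le\ell\,e^{-(K-\ell)^2/(4K)}\le1/K.$$
Thus $g=g_F/(1+1/K)$ is real and bounded by one.

At $(\alpha,\beta)=(\sin\phi_1,\cos\phi_1)$, the even part of $F_0$ equals $(1+\rho^{2T})/2$. The even part of $F_1$ is at most $1/K$ in absolute value. Hence the curve of $g$ has $G(1)\ge1/2-2/K$.

**Step 3: the norm.** At $(u,v)=(\cos\phi,x\sin\phi)$, the polynomial $F$ equals
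$$F^\circ(x)=\sum_{j\ge\ell}\Pr\{\mathrm{Bin}(2T,s)=j\}\,x^j.$$
So $|F^\circ(x)|\le|x|^\ell$ for $|x|\le1$, and $|F^\circ(x)|\le(1-s+s|x|)^{2T}$ for all $x$.

Given complex $r$, choose $\alpha^2=q(r)$ and $\beta^2=1-q(r)$. Outside a finite set of $r$, each of the points $(\alpha,\pm\beta)$ has coordinates $(u,v)=\lambda(\cos\phi,x\sin\phi)$ for some $\lambda$ and $x$. By (5), $\lambda^2\pi_0(x)=1$ and $r=\pi_1(x)/\pi_0(x)$. Therefore
$$\frac{|F(\alpha,\pm\beta)|^2}{(1+\chi|r|^2)^T}=\frac{|F^\circ(x)|^2}{M(x)^T}\le S:=\max(S_1,S_2).$$
By continuity, $|G(r)|^2\le S(1+\chi|r|^2)^T$ for every $r$. Cauchy's estimate gives
$$c_j^2\le S\chi^j\inf_{y>0}\frac{(1+y)^T}{y^j}\le S\chi^j(T+1)\binom Tj.$$
Summing over $j$ completes the proof. ∎

### B.6 Proof of Theorem 3

**Upper bound.** For $\ell>K$,
$$e^{\ell-K}(K/\ell)^\ell\le e^{-(\ell-K)^2/(2\ell)}.$$
With the stated $k$, the squared bias in Theorem 2 therefore tends to zero as $K\to\infty$. The variance is at most $\varepsilon/2$ once
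$$\log n\ge k\log(T\chi/K)+5K^2/(4T)+\log(2\ell/\varepsilon).$$

**Lower bound.** We bound $S_1$ and $S_2$ in Lemma 3 for small $s$. Write $z=|x|$. Since $\sigma\le s$,
$$M(x)\ge(1-s-sz^2)^2+\chi z^2(1-s-sz)_+^2.\tag{7}$$

For $z\le1$, this is at least $(1-2s)(1+\chi'z^2)$, where $\chi'=\chi(1-6s)$. Keeping one term of the binomial expansion gives
$$S_1^{-1}\ge(1-2s)^T\binom T\ell\chi'^{\,\ell}.$$
By Stirling's formula,
$$\log S_1^{-1}\ge\ell\log(T\chi/K)-O\big(\sqrt{K\log K}+K^2/T\big).$$

For $1\le z\le s^{-3/4}$, the bound (7) is at least $2-o(1)$, while $(1-s+sz)^4=1+o(1)$. Both estimates are uniform as $s\to0$. For $z\ge s^{-3/4}$, we have $M(x)\ge s^2z^4/4$ and $(1-s+sz)^4\le16s^3z^4$. Hence $S_2\le(2/3)^T$ for small $s$.

Also $K\log(T\chi/K)\le T\log(3/2)$ for small $s$. So $\log S_2^{-1}$ obeys the same lower bound as $\log S_1^{-1}$.

Since $\varepsilon<1/4$, Lemmas 2 and 3 give $n^*\ge c_\varepsilon/\|G\|_*^2$ for large $K$. The remaining loss is $2\log(T+1)=O\{\log(T/K)+\log K\}$, which the error term absorbs. ∎

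### B.7 Proof of Theorem 4

Theorem 2, with $k=\lceil K+2\sqrt{K\log K}\rceil$ and any fixed $y$, gives the bound $E_+$.

At $y=1$, the function $\log M(\sqrt y)-2s\log y$ equals $\log(1/p)$. Its derivative there with respect to $\log y$ is
$$\frac{2s+\chi(1+\sigma)}{1+\chi}-2s=1-p-s.$$
This is positive by (3), so $E_+<\log(1/p)$.

Now let $p=1/2$. Then $\sigma=0$, $\chi=1$ and $4s(1-s)=\rho^2$. With $z=|x|$,
$$M(x)\ge(1-s-sz^2)^2+z^2=(1-s+sz^2)^2+(1-\rho^2)z^2.$$
In Lemma 3 we have $\ell/T\to2s$, so $S_1\le e^{-TE_-+o(T)}$.

For $z\ge1$, the same inequality gives
$$\frac{M(x)}{(1-s+sz)^4}\ge a_1(z)^2+(1-\rho^2)a_2(z)^2,$$
where
$$a_1(z)=\frac{1-s+sz^2}{(1-s+sz)^2},\qquad a_2(z)=\frac z{(1-s+sz)^2}.$$
The function $a_1$ increases from $a_1(1)=1$. Also $a_2\ge1$ on $[1,z_*]$, where $z_*=(1-s)^2/s^2$. For $z\ge z_*$,
$$a_1(z)^2\ge a_1(z_*)=4/\rho^2-3\ge2-\rho^2.$$
In both ranges the ratio is at least $2-\rho^2$. Taking $y=1$ in the definition of $E_-$ shows that $2-\rho^2\ge e^{E_-}$. Thus $S_2\le e^{-TE_-}$, and Lemmas 2 and 3 finish the proof. ∎

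### B.8 Proof of Theorem 5

Let $\kappa=\mathbb E\zeta_t^2$. Then $\kappa\sim4s$, so $T\kappa\to\mu^2$. Moreover,
$$\sum_t\zeta_t\Rightarrow\mu Z,\qquad\sum_t\zeta_t^2\to_p\mu^2,\qquad\max_t|\zeta_t|\to0,$$
with $Z$ standard normal. It follows that $\prod_t(1+r\zeta_t)\Rightarrow e^{r\mu Z-r^2\mu^2/2}$, locally uniformly in complex $r$.

In particular, $L=\prod_t(1+\zeta_t)$ and the $e_j(\zeta)$, $j\le k$, converge jointly. Their limits are $e^{\mu Z-\mu^2/2}$ and $\mu^j\mathrm{He}_j(Z)/j!$, where $\mathrm{He}_j$ is the Hermite polynomial. All these variables are bounded in $L^2$. For $b$ supported on $j\le k$, we obtain
$$B(b)\to\mathbb E\Big|e^{\mu Z-\mu^2/2}-\sum_{j\le k}b_j\mu^j\,\mathrm{He}_j(Z)/j!\Big|.$$
These functions of $b$ are convex, and the limit is coercive. Their minima $\mathcal E_T$ therefore converge to the minimum $\mathcal E$ in the statement, and their minimizers stay bounded. By Theorem 1,
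$$R_n\le\mathcal E_T^2+O(T^k/n).$$

Conversely, linear programming duality and (2) give an admissible curve with $c_0=\dots=c_k=0$ and $G(1)=\mathcal E_T$. Cauchy–Schwarz in (2) gives $c_j^2\le\binom Tj\kappa^j$. Hence
$$\|G\|_*^2\le\sum_{j>k}(\kappa/\chi)^j=O(T^{-k-1}).$$
Lemma 2 yields $\liminf R_n\ge\mathcal E^2$. ∎

### B.9 Proof of Theorem 6

**(a)** By the binomial Chernoff bound, there is an $\eta>0$ such that, with probability tending to one, every patient in a test system deviates at least $\eta T$ times.

Take $g(N)=1$ if $N\ge T(q_1-\eta\rho/2)$, and $g(N)=-1$ otherwise. The sum of the bits has mean $Tq_1$ under the regime. Its mean is at most $T(q_1-\eta\rho)$ after $\eta T$ or more deviations.

Since $s=O(\rho^2)$, we have $T\rho^2\to\infty$. Hoeffding's inequality shows that $V(d)\to1$, and that every such patient has negative conditional mean outcome. Given the covariates and treatments, the estimator thus has nonpositive mean on an event of probability tending to one. This proves the claim.

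**(b)** Here $T\rho^2\sim2K$. Let $j=k+1$, and suppose that $j\le(2e-\delta)K$ along a subsequence, for some small $\delta>0$. Choose $\theta\in(0,\pi/2)$ with
$$T\tan^2\theta=\omega:=\min\{j,\ j^2/(5K)\},$$
and take $g(N)=\mathrm{Re}\{i^{-j}e^{i\theta(2N-T)}\}$. Then
$$G(r)=\mathrm{Re}\{i^{-j}(\cos\theta+i\rho r\sin\theta)^T\}.$$
The omitted coefficients sum to $\tau_j-\tau_{j+2}+\cdots$, where
$$\tau_l=\cos^T\theta\,\binom Tl(\rho\tan\theta)^l.$$
Successive ratios are at most $T\rho^2\omega/j^2\le2/5+o(1)$. So the absolute bias is at least $\tau_j/2$.

Using $\cos^T\theta\ge e^{-\omega/2}\ge e^{-j/2}$ and Stirling's formula,
$$\tau_j\ge\frac1{e\sqrt j}\Big[\{1-o(1)\}\frac{2eK\omega}{j^2}\Big]^{j/2}.$$
Now $2eK\omega/j^2=\min(2eK/j,\ 2e/5)$ exceeds one by a fixed margin. The bias is therefore bounded away from zero, a contradiction. Hence $k\ge\{2e-o(1)\}K$.

If $Y$ is an independent fair sign, the variance is $n^{-1}\sum_{l\le k}\binom Tl$. This can vanish only under the stated condition on $n$. ∎

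### B.10 Proof of Corollary 1

By Cauchy–Schwarz, the complex kernel in B.1 has total variation norm at most $(1+\kappa|r|^2)^{1/2}$. Hence $|G(r)|^2\le e^{T\kappa|r|^2}$.

Use plain truncation with $k=\lceil(e+\delta)T\kappa\rceil$ and $\ell=k+1$. The argument for (6), with $y=\ell/(T\kappa)$, bounds the squared bias by $2(eT\kappa/\ell)^\ell$, which tends to zero. The variance bound in B.3 does not use (A3), and it gives $n\,\mathrm{Var}\le(eT\chi/k)^k$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, choose $\Gamma$ so that $\mathbb E\zeta_t^2=\kappa$. The test systems then satisfy the chi-square condition, and $K\sim T\kappa/2$. The lower bound in Theorem 3 uses only these systems, so it applies. ∎
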